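# Energy cost of tightening state constraints: convergence without Hölderian selection and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much control energy is needed to keep a nonlinear system at a margin $\epsilon$ from a nonsmooth, time-varying state constraint under an inward-pointing condition. We assume that a velocity used at time $s$ can be reproduced at time $t>s$ by a change of control of size $k_u(s)(t-s)^\alpha$, with $k_u\in L^2$. For a reference with square-integrable control and velocity, it is enough to modify the control on a set of small measure, and the energy converges even when $\alpha=0$. Suppose moreover that $\alpha<1$, that the optimal control and $k_u$ are bounded, that the weight in the energy is $\alpha$-Hölder, and that tightening displaces the constraint by $O(\epsilon)$. Then the increase $\Pi(\epsilon)$ of the optimal energy satisfies $\int_0(\Pi(\epsilon)/\epsilon^\alpha)^{1/(1-\alpha)}\,d\epsilon/\epsilon<\infty$. Conversely, every nondecreasing function with this property bounds $\Pi$ from below, for small $\epsilon$, in some three-dimensional example. For $\alpha>0$ the example has a convex control constraint.

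## 1. Introduction

Let a control system and a family of tightened state constraints be given by

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\qquad\text{for a.e. } t\in[0,T],\tag{1}$$

$$x(t)\in\mathcal A_{\epsilon,t}:=\{x\in\mathbb R^N\mid \epsilon+h(t,x)\le0\}\qquad\text{for all } t\in[0,T].\tag{2}$$

Here $U(t)\subset\mathbb R^M$ may be unbounded and $h(t,\cdot)$ is only continuous, so several constraints can be merged by taking their maximum. The energy of a control is

$$\mathcal J(u):=\int_0^T u(t)^\top R(t)u(t)\,dt,$$

with $R(\cdot)$ bounded, measurable and positive semidefinite. Fix a solution $(\bar x,\bar u)$ of (1)–(2) for $\epsilon=0$, with $h(0,\bar x(0))<0$.

Aubin-Frankowski (2022) approximates such a reference by trajectories satisfying (2) with $\epsilon>0$, in order to justify interior schemes such as that of Aubin-Frankowski (2021). For uniform approximation he assumes that past velocities can be reproduced by a bounded change of control, his hypothesis (H-5). For convergence of the energy he adds that this change is Hölder in the elapsed time, his hypothesis (H-7). We ask whether the second assumption is needed, and how its exponent $\alpha$ determines the energy cost of the margin.

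The construction in that paper follows Bettiol, Frankowska and Vinter (2012), and belongs to a line of work including Soner (1986) and Frankowska and Rampazzo (2000). It moves inward for a short time and then delays the control. A delay $\sigma$ affects the control at all later times, so the direct estimate of the energy is of order $\sigma^\alpha$, which says nothing for $\alpha=0$. The no-gap theorem of Augier, Korda and Rios-Zertuche (2025) under inward pointing likewise imposes time regularity on the running cost.

Estimates in $W^{1,1}$ are linear for a smooth boundary and can fail to be so at corners (Bettiol, Bressan and Vinter, 2010). They are also available for convex sets (Bressan and Facchi, 2011) and under a stronger inward-pointing condition (Frankowska and Mazzola, 2013). Closeness of velocities, however, does not control the energy spent to produce them.

We replace the delay by a rearrangement that leaves most of the control unchanged. This removes the Hölder assumption and leads to an exact description of the possible rates.

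## 2. Main results

**Notations.** We write $\mathbb B$ for the closed Euclidean unit ball, $|E|$ for Lebesgue measure, and $d_{\mathcal A}$ for the distance to $\mathcal A$. The map $f$ and the graph of $U$ are Lebesgue measurable in $t$ and Borel in the other variables, in the product sense. A *process* is a solution $(x,u)$ of (1) with $u\in L^2$. Throughout, $\bar u$ and $\bar x'$ belong to $L^2(0,T)$, and $\mathcal K:=(1+\|\bar x\|_{L^\infty})\mathbb B$.

**(A-1)** (Regular perturbation) There are numbers $\rho_\epsilon>0$, tending to $0$ with $\epsilon$, such that $d_{\mathcal A_{\epsilon,t}}(\bar x(t))\le\rho_\epsilon$ for all $t$.

**(A-2)** (Lipschitz continuity in $x$) There are $k_f\in L^2_+$ and $\kappa\ge0$ such that, for all $t$, all $x,y\in\mathcal K$ and all $u\in U(t)$,

$$\|f(t,x,u)-f(t,y,u)\|\le(k_f(t)+\kappa\|u\|)\,\|x-y\|.$$

**(A-3)** (Inward-pointing condition) There are $\xi,M_u,M_v>0$ such that, for all small $\epsilon>0$, all $t<T$ and all $x\in\mathcal A_{\epsilon,t}\cap\mathcal K$, one of the following holds.

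- (a) $x+\xi\mathbb B\subset\mathcal A_{\epsilon,s}$ for $t\le s\le\min(t+\xi,T)$.
- (b) There is $u\in U(t)\cap M_u\mathbb B$ such that $v:=f(t,x,u)\in M_v\mathbb B$ and
$$y+\delta(v+\xi\mathbb B)\subset\mathcal A_{\epsilon,s+\delta}$$
whenever $t\le s\le s+\delta\le\min(t+\xi,T)$ and $y\in\mathcal A_{\epsilon,s}\cap(x+\xi\mathbb B)$.

**(A-4)** (Selection of order $\alpha\in[0,1]$) There are $\gamma\in L^1_+$ and a finite-valued $k_u\in L^2_+$ with the following property. For all $s<t$, all $x\in\mathcal K$ and all $u_s\in U(s)$ with $\|u_s\|\le M_u+\|\bar u(s)\|$, there is $u_t\in U(t)$ such that

$$\|u_t-u_s\|\le k_u(s)(t-s)^\alpha,\qquad \|f(t,x,u_t)-f(s,x,u_s)\|\le\int_s^t\gamma .$$

**Theorem 1.** *Assume (A-1)–(A-4). There are $C,\rho_0>0$ and a function $\omega:(0,\rho_0]\to\mathbb R_+$ with*

$$\lim_{\rho\to0}\omega(\rho)=0,\qquad\int_0^{\rho_0}\omega(\rho)\,\frac{d\rho}{\rho}<\infty,\tag{3}$$

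*such that, for all small $\epsilon>0$, some process $(x^\epsilon,u^\epsilon)$ satisfies $x^\epsilon(0)=\bar x(0)$, $x^\epsilon(t)\in\operatorname{Int}\mathcal A_{\epsilon,t}$ for all $t$, and*

$$|\{t\mid u^\epsilon(t)\ne\bar u(t)\}|\le\omega(\rho_\epsilon),\qquad\|x^\epsilon-\bar x\|_{L^\infty}\le C\sqrt{\rho_\epsilon}.$$

*Moreover $u^\epsilon\to\bar u$ in $L^2$, and hence $\mathcal J(u^\epsilon)\to\mathcal J(\bar u)$.*

*Suppose in addition that $\bar u\in L^\infty$, that $\|R(t)-R(s)\|\le C_R|t-s|^\alpha$, and that $k_u\in L^p$ for some $p\in[2,\infty]$, with $p=\infty$ if $\alpha=0$. Then*

$$|\mathcal J(u^\epsilon)-\mathcal J(\bar u)|\le C\rho_\epsilon^{\alpha}\,\omega(\rho_\epsilon)^{1-\mu},\qquad\mu:=\max(\alpha,1/p).\tag{4}$$

Let $V(\epsilon)$ be the infimum of $\mathcal J$ over the processes that start at $\bar x(0)$ and satisfy (2), and let $\Pi(\epsilon):=V(\epsilon)-V(0)$. This function is nonnegative and nondecreasing. Combining (3) and (4) gives the following.

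**Corollary 2.** *Under all the assumptions of Theorem 1, suppose that $\alpha<1$, that $\mathcal J(\bar u)=V(0)$, and that $\rho_\epsilon=L\epsilon$ for some $L>0$. Then, for some $\epsilon_0>0$,*

$$\int_0^{\epsilon_0}\Big(\frac{\Pi(\epsilon)}{\epsilon^\alpha}\Big)^{1/(1-\mu)}\frac{d\epsilon}{\epsilon}<\infty.$$

When $k_u$ is bounded, or more generally when $p\ge1/\alpha$, we have $\mu=\alpha$. In that case no further restriction on the size of $\Pi$ holds.

**Theorem 3.** *Let $\alpha\in[0,1)$ and let $\Psi:(0,1]\to\mathbb R_+$ be nondecreasing, with*

$$\int_0^1\Big(\frac{\Psi(\epsilon)}{\epsilon^\alpha}\Big)^{1/(1-\alpha)}\frac{d\epsilon}{\epsilon}<\infty.\tag{5}$$

*There is a problem satisfying the assumptions of Corollary 2, with $N=3$, $p=\infty$, $R$ constant and $h$ Lipschitz and independent of time, such that $\Pi(\epsilon)\ge\Psi(\epsilon)$ for all small $\epsilon$.*

*For $\alpha=0$, one can take $U(t)=\mathbb R^3$, $R=\mathrm{Id}$ and $f$ Lipschitz in $u$. For $\alpha>0$, one can take $f$ linear and time-invariant, and $U(t)$ a convex polyhedron.*

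For instance, in the setting of Corollary 2 with $k_u$ bounded, a lower bound $\Pi(\epsilon)\ge\epsilon^\alpha|\ln\epsilon|^{-b}$ for all small $\epsilon$ can occur if and only if $b>1-\alpha$.

**Discussion of the assumptions.** For $U(t)=\mathbb R^M$, (A-4) has the form of (H-5) in Aubin-Frankowski (2022) when $\alpha=0$, and of (H-7) when $\alpha>0$. His assumptions of sublinear growth and bounded $\bar u$ imply $\bar x'\in L^2$, which is all we need from them. Alternative (a) of (A-3) covers the points far from the boundary.

Two hypotheses are written here in the form in which his proof uses them, which is stronger than the form in which he states them. The inward velocity of (A-3)(b) must remain valid at nearby times $s>t$; this is automatic for time-invariant constraints. The bound (A-2) must also hold for the controls supplied by (A-4). With this reading, Theorem 1 shows that (H-7) can be dropped from his theorem.

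If $k_u$ is merely in $L^2$, Corollary 2 is sharp for $\alpha\ge1/2$. For $0<\alpha<1/2$ it gives the exponent $2$, and we do not know whether this is optimal. Note also that (A-4) is one-sided in time. The example of Theorem 3 uses this feature when $\alpha>0$.

**Idea of the proof.** After an inward motion of duration $\sigma$, the trajectory should follow the reference with a lag $\sigma$. Where $\bar x$ is almost affine, using the *current* control preserves this lag almost as well as using the delayed one. We therefore cut time into blocks on which $\bar x$ is almost affine at scale $\sigma$. In each block, only the first and last windows of length $\sigma$ are modified. The control of the first window is postponed to the last one, and that of the last window to the start of the next block.

The errors do not accumulate, because the displacements are only permuted. Orthogonality of the Haar system shows that the modified measures are summable over dyadic values of $\sigma$. This step is a variant of the multiscale affine approximation estimates of Dorronsoro (1985) and Jones (1990).

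**Example.** Let $x'=a(t,x)+b(t)u$, with $u\in\mathbb R^N$, $a$ of class $C^1$, and a measurable gain $b(t)\in[1,2]$. Take $h(x)=\Phi(x_1,\dots,x_{N-1})-x_N$ with $\Phi$ Lipschitz, and let $\bar u$ be bounded. Then (A-1) holds with $\rho_\epsilon=\epsilon$, and (A-3) with $v=e_N$. The choice $u_t=b(s)u_s/b(t)$ gives (A-4) with $\alpha=0$ and $k_u$ bounded.

If $b$ takes each of the values $1$ and $2$ on a set of positive measure in every interval, (A-4) fails for every $\alpha>0$. Nevertheless the energy converges. If $\bar u$ is optimal, then $\Pi(\epsilon)=o(1/|\ln\epsilon|)$, since

$$\tfrac12\,\Pi(\epsilon)\,|\ln\epsilon|\le\int_\epsilon^{\sqrt\epsilon}\Pi(s)\,\frac{ds}{s}\longrightarrow0 .$$

## 3. Proof of Theorem 1

We may assume $\xi\le1$. Set

$$c:=\frac{\xi}{50},\qquad\eta:=\frac{c}{1+M_v},\qquad\psi:=1+k_u,$$

$$g:=1+\|\bar x'\|+k_f+(1+\kappa)(\|\bar u\|+k_u),\qquad z:=(\bar x',g,\psi)\in L^2(0,T).$$

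We replace $f(t,x,u)$ by $f(t,\operatorname{proj}_{\mathcal K}x,u)$, so that (A-2) holds for all $x,y$. This is harmless, as the trajectories built below stay in $\mathcal K$.

Given a control $u$ on $[a,b]$ and an absolutely continuous curve $y$, put

$$k(t):=k_f(t)+\kappa\|u(t)\|,\qquad e(t):=\|f(t,y(t),u(t))-y'(t)\|.$$

If both are integrable, the solution $x$ of (1) from any $x(a)$ exists on $[a,b]$, and Gronwall's lemma gives

$$\|x(t)-y(t)\|\le\exp\Big(\int_a^tk\Big)\Big(\|x(a)-y(a)\|+\int_a^te\Big).\tag{6}$$

For an interval $J$ and an integer $n\ge0$, the *windows* are the $2^n$ consecutive subintervals of $J$ of length $\sigma=2^{-n}|J|$. A *block* is a union of consecutive windows.

**Claim 4.** *Let $J\subset[0,T]$ with $|J|\le1$. For each $n\ge0$, one can partition $J$ into $b_n(J)$ blocks of length at most $\sigma^{3/4}$ with the following properties. For each block $B$ containing at least two windows, there is a vector $z_B$ such that*

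$$\Big\|\int_S(z-z_B)\Big\|\le c\,(\sigma+|S|)\qquad\text{for every interval }S\subset B.\tag{7}$$

*Moreover,*

$$\sum_{n\ge0}2^{-n}|J|\,b_n(J)\le8|J|+900\,c^{-2}\|z\|^2_{L^2(J)}.\tag{8}$$

**Proof of Claim 4.** Expand $z=z_*+\sum_Iz_IH_I$ in $L^2(J)$. Here $z_*$ is the mean of $z$, $I$ ranges over the dyadic subintervals of $J$, and $H_I$ is the normalized Haar function. Put $c_1:=c/7$. For fixed $n$, write $|I|=2^j\sigma$ with $j\in\mathbb Z$, and call $I$ *heavy* if

$$\|z_I\|^2>c_1^2\,\sigma\,2^{|j|/2}.$$

Cut $J$ at the following points:

- after every $2^{\lfloor n/4\rfloor}$ windows;
- at the endpoints and the midpoint of each heavy $I$ with $j\ge1$;
- at both ends of the window containing each heavy $I$ with $j\le0$.

The resulting blocks have length at most $2^{n/4}\sigma\le\sigma^{3/4}$. If $m_n$ is the number of heavy intervals, then $b_n(J)\le2^{n-\lfloor n/4\rfloor}+3m_n$. By Bessel's inequality,

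$$\sum_n2^{-n}|J|\,m_n\le c_1^{-2}\sum_I\|z_I\|^2\sum_{j\in\mathbb Z}2^{-|j|/2}\le6c_1^{-2}\|z\|_{L^2(J)}^2 .$$

This gives (8).

Let $B$ contain at least two windows. Each heavy $H_I$ with $j\ge1$ is a.e. constant on $B$. Let $z_B$ be the sum of $z_*$ and of the values on $B$ of the corresponding terms $z_IH_I$. The other terms with $j\ge1$ have a sum bounded pointwise by $c_1\sum_{j\ge1}2^{-j/4}\le c$.

For each $j\le0$, only the intervals $I$ containing an endpoint of $S$ in their interior contribute to the integral over $S$. There are at most two. They lie in $B$, so they are not heavy, and each contributes at most $\frac12\|z_I\||I|^{1/2}\le\frac12c_1\sigma2^{-|j|/4}$. The sum over $j\le0$ is at most $c\sigma$, which proves (7). $\square$

**Step 1: construction on one interval.** Fix a small $\epsilon$ and write $\mathcal A_t:=\mathcal A_{\epsilon,t}$. Consider $J=[a,b]$, $\sigma=2^{-n}|J|$ and $x_a\in\mathcal A_a$ such that

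$$\int_J(g^2+\gamma)\le\eta,\qquad\sigma\kappa(M_u+k_u(a))\le\eta,\qquad\|x_a-\bar x(a)\|\le c\sigma,\qquad\rho_\epsilon\le c\sigma.\tag{9}$$

As $g\ge1$, both $|J|$ and $\int_Jg$ are at most $\eta$. We construct a process on $J$, starting at $x_a$, such that $x(t)\in\operatorname{Int}\mathcal A_t$ for $t\in(a,b]$ and

$$\|x(t)-\bar x(t)\|\le(M_v+1)\sigma+D(t),\qquad D(t):=\int_{\max(a,t-\sigma)}^t\|\bar x'\|.\tag{10}$$

The right-hand side is at most $c+\eta<1$, so this trajectory stays in $\mathcal K$.

*Case 1: (A-3)(a) holds at $(a,x_a)$.* Take $u=\bar u$. By (6), $\|x-\bar x\|\le2c\sigma$, which gives (10). Also $\|x(t)-x_a\|\le3c\sigma+\eta<\xi$, so $x(t)\in\operatorname{Int}\mathcal A_t$.

*Case 2: (A-3)(b) holds at $(a,x_a)$, with control $u_a$ and velocity $v$.* Take the blocks of Claim 4, and call a window *active* if it is the first or the last of its block. List the active windows as

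$$W_j=[\tau_j,\tau_j+\sigma),\qquad a=\tau_0<\dots<\tau_\nu=b-\sigma,\qquad\nu+1\le2b_n(J).$$

For $j\ge1$, let $\delta_j:=\tau_j-\tau_{j-1}\le\sigma^{3/4}$ and $Q_j:=[\tau_{j-1},\tau_j+\sigma]$. Either $\delta_j=\sigma$, or $Q_j$ is a block satisfying (7). Almost every point belongs to at most two of the $Q_j$.

Write $\langle\chi\rangle_j$ for the mean of $\chi$ over $Q_j$. We have

$$\int_{W_{j-1}\cup W_j}\chi\le4\sigma\langle\chi\rangle_j\qquad\text{for }\chi\in\{g,\psi\}.\tag{11}$$

This is clear if $\delta_j=\sigma$. Otherwise, (7) shows that the mean of $\chi$ on each window of $Q_j$ is at most $\langle\chi\rangle_j+4c$. This is at most $2\langle\chi\rangle_j$, because $\chi\ge1$.

Define $\pi(t):=t-\delta_j$ on $W_j$ for $j\ge1$, and $\pi(t):=t$ on the inactive windows. For each $j$, the map $\pi$ is a measure-preserving bijection from $[a+\sigma,\tau_j+\sigma)$ onto $[a,\tau_j)$. Choose the control as follows.

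- On $W_0$, $u(t)$ is given by (A-4) with $(s,x,u_s)=(a,x_a,u_a)$.
- On $W_j$, $j\ge1$, it is given by (A-4) with $s=\pi(t)$, $x=\bar x(s)$ and $u_s=\bar u(s)$.
- On the inactive windows, $u(t)=\bar u(t)$.

These choices can be made measurable. Indeed, a multifunction with nonempty values and Lebesgue–Borel measurable graph has a Lebesgue measurable selection (Castaing and Valadier, 1977, Theorem III.22).

We have $k\le g+\kappa(M_u+k_u(a))$ on $W_0$, and $k\le g+g\circ\pi$ afterwards. Hence

$$\int_Jk\le3\eta,\qquad\|k\|_{L^2(a+\sigma,b)}\le2\sqrt\eta.\tag{12}$$

Let $x$ be the trajectory of $u$ from $x_a$.

*Case 2.1: $t\in(a,a+\sigma]$.* Compare $x$ with the line $s\mapsto x_a+(s-a)v$. For $s\le t$, its defect $e(s)$ is at most $\eta+k(s)M_v(t-a)$. By (6) and (12),

$$\|x(t)-x_a-(t-a)v\|\le6c(t-a)<\xi(t-a).$$

So (A-3)(b) gives $x(t)\in\operatorname{Int}\mathcal A_t$.

*Case 2.2: $t\in[a+\sigma,b]$.* Define $y$ on $J$ by $y(a)=\bar x(a)$, $y'=v$ on $W_0$, and $y'=\bar x'\circ\pi$ afterwards. We first show that

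$$\|y(t)-\bar x(t-\sigma)-\sigma v\|\le4c\sigma.\tag{13}$$

By the bijection property of $\pi$, we have $y(\tau_j+\sigma)=\bar x(\tau_j)+\sigma v$ for every $j$. The vector in (13) therefore equals

$$\int_{t-\sigma}^t\bar x'-\int_{\tau_{j-1}}^{\tau_{j-1}+\sigma}\bar x'\qquad\text{if }\tau_{j-1}+\sigma\le t\le\tau_j,$$

$$\int_{\tau_j+s-\sigma}^{\tau_j}\bar x'-\int_{\tau_{j-1}+s}^{\tau_{j-1}+\sigma}\bar x'\qquad\text{if }t=\tau_j+s,\ 0\le s\le\sigma.$$

If $\delta_j=\sigma$, these differences vanish. Otherwise, the two integrals are over subintervals of the block $Q_j$ having the same length, at most $\sigma$, and (7) gives (13). Together with the definition of $y$ on $W_0$, this yields

$$\|y(t)-\bar x(t)\|\le(M_v+4c)\sigma+D(t)\qquad\text{on }J.\tag{14}$$

Next we bound the defect of $y$. On $W_0$, we have $e\le\eta+k\,(M_v+1)\sigma$. Afterwards, (A-2), (A-4) and (14) give

$$e(t)\le\int_{\pi(t)}^t\gamma+k(t)\Big[(M_v+1)\sigma+D(t)+\int_{\pi(t)}^tg\Big].$$

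Over $[a+\sigma,b]$, three of these terms are estimated as follows:

$$\int\!\int_{\pi(t)}^t\gamma\le\sigma\sum_j\int_{Q_j}\gamma\le2\eta\sigma,$$

$$\int kD\le2\sqrt\eta\cdot\sigma\|\bar x'\|_{L^2(J)}\le2\eta\sigma,$$

$$\int k(t)\int_{\pi(t)}^tg\le\sum_j\int_{W_{j-1}\cup W_j}g\,\int_{Q_j}g\le4\sigma\sum_j|Q_j|\langle g\rangle_j^2\le8\eta\sigma.$$

The second line uses (12) and $\|D\|_{L^2(J)}\le\sigma\|\bar x'\|_{L^2(J)}$. The third uses (11) and Jensen's inequality. Adding the remaining terms,

$$\int_Je\le13\eta\sigma+3\eta(M_v+1)\sigma\le16c\sigma.$$

By (6), $\|x-y\|\le17c\sigma\exp(3\eta)\le20c\sigma$ on $J$. With (14), this proves (10) on all of $J$.

Finally, choose $\hat y\in\mathcal A_{t-\sigma}$ with $\|\hat y-\bar x(t-\sigma)\|\le c\sigma$. Then $\|\hat y-x_a\|\le2c\sigma+\eta<\xi$, and by (13),

$$\|x(t)-\hat y-\sigma v\|\le25c\sigma=\tfrac12\xi\sigma.$$

Applying (A-3)(b) with $s=t-\sigma$ and $\delta=\sigma$ gives $x(t)\in\operatorname{Int}\mathcal A_t$.

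**Step 2: iteration.** Choose $0=t_0<\dots<t_{N_0}=T$ such that each $J_i:=[t_i,t_{i+1}]$ satisfies the first inequality in (9), and each interior node is a Lebesgue point of $\|\bar x'\|$. There is then $\Lambda\ge0$ such that

$$\int_{t_i-s}^{t_i}\|\bar x'\|\le\Lambda s\qquad\text{for }0<i<N_0,\ 0<s\le t_i.$$

Let $K:=(M_v+1+\Lambda)/c$. For $\rho>0$, let $\sigma_i=2^{-n_i}|J_i|$, with $n_i\in\mathbb Z$, be determined by

$$(2K)^{i+1}\rho\le\sigma_i<2(2K)^{i+1}\rho.$$

Choose $\rho_0\le1$ so that, for $\rho\le\rho_0$, every $n_i$ is nonnegative and the second inequality in (9) holds on every $J_i$. Define

$$\omega(\rho):=2\sum_{i<N_0}\sigma_i\,b_{n_i}(J_i)+\rho^{\alpha/2}\,1_{\{\alpha>0\}}.$$

For each $i$ and $n$, the set $\{\rho\mid n_i=n\}$ has measure at most $\ln2$ for $d\rho/\rho$. So (8) implies (3).

Now let $\epsilon$ be small enough that $\rho:=\rho_\epsilon\le\rho_0$ and $\epsilon+h(0,\bar x(0))<0$. Apply Step 1 on $J_0,J_1,\dots$ in turn, starting from $\bar x(0)$. This is possible because $\rho\le c\sigma_i$ and, by (10),

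$$\|x(t_{i+1})-\bar x(t_{i+1})\|\le(M_v+1+\Lambda)\sigma_i=cK\sigma_i\le c\sigma_{i+1}\qquad\text{for }i+1<N_0.$$

We obtain an interior process $(x^\epsilon,u^\epsilon)$. The uniform bound follows from (10) and the Cauchy–Schwarz inequality.

The control differs from $\bar u$ only on the union $E$ of the active windows, and $|E|\le\omega(\rho)$. Since $\pi$ maps active windows to active windows,

$$\int_E\|u^\epsilon\|^2\le\sum_i\sigma_i(M_u+k_u(t_i))^2+\int_Eg^2 .$$

The right-hand side tends to $0$, as does $\int_E\|\bar u\|^2$. Hence $u^\epsilon\to\bar u$ in $L^2$.

**Step 3: the rate.** We now make the additional assumptions of the theorem. Below, $C$ denotes constants independent of $\epsilon$. Only the intervals $J=J_i$ in Case 2 contribute to $\mathcal J(u^\epsilon)-\mathcal J(\bar u)$. The contribution of such an interval is

$$\int_{W_0}u^\top Ru-\int_{W_\nu}\bar u^\top R\bar u+\sum_{j=1}^\nu\int_{W_j}\big[(u^\top Ru)(t)-(\bar u^\top R\bar u)(\pi(t))\big]\,dt.$$

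The first two terms are $O(\sigma)$. By (A-4) and the regularity of $R$, the sum is bounded in absolute value by $C(S_1+S_2)$, where

$$S_1:=\sum_j\delta_j^\alpha\int_{W_{j-1}}\psi,\qquad S_2:=\sum_j\delta_j^{2\alpha}\int_{W_{j-1}}k_u^2.$$

If $\alpha=0$, then $k_u$ is bounded and $S_1+S_2\le C\sigma\nu\le C\omega(\rho)$.

Let $\alpha>0$. Since $\delta_j\le\sigma^{3/4}$, we have $S_2\le C\sigma^{3\alpha/2}$. For $S_1$, observe that $\psi\in L^{1/\mu}$ and $\delta_j^\alpha\le|Q_j|^\alpha\le\sigma^{\alpha-\mu}|Q_j|^\mu$. Using (11), then Jensen's and Hölder's inequalities,

$$S_1\le4\sigma^{1+\alpha-\mu}\sum_j|Q_j|^\mu\langle\psi\rangle_j\le4\sigma^{1+\alpha-\mu}\sum_j\|\psi\|_{L^{1/\mu}(Q_j)}\le8\|\psi\|_{L^{1/\mu}}\,\sigma^\alpha(\sigma\nu)^{1-\mu}.$$

Recall that $\sigma\le C\rho$ and $\sigma\nu\le\omega(\rho)$. Also $\omega(\rho)\ge\rho$ and $\alpha\le\mu$, so $\rho\le\rho^\alpha\omega(\rho)^{1-\mu}$. When $\alpha>0$, the inequality $\omega(\rho)\ge\rho^{\alpha/2}$ gives the same bound for $\rho^{3\alpha/2}$. Summing over the $N_0$ intervals proves (4). $\blacksquare$

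## 4. Proof of Theorem 3

The constraint will be a valley whose floor has short steps at every scale. Leaving the floor creates a lag, and a lagging trajectory pays at each step whose size is comparable to the lag. Multiscale zigzags were used for lower bounds in $W^{1,1}$ by Bettiol, Bressan and Vinter (2010).

**Step 1: the constraint.** Let $T=1$, $\ell_n:=4^{-n}$, and

$$a_n:=\big(64\,\Psi(\ell_n)/\ell_n^\alpha\big)^{1/(1-\alpha)}\qquad(n\ge1).$$

By (5) and monotonicity, $\sum a_n<\infty$ and $\Psi(0^+)=0$. Let $d_n$ be the smallest integer power of $2$ that is at least $2^{-n}+\sum_{m\le n}2^{m-n}a_m$. Then $\sum d_n<\infty$ and $d_{n+1}\ge d_n/2$.

The numbers $P_n:=\ell_n/d_n$ are powers of $2$, and

$$P_{n+1}\le P_n/2,\qquad\ell_nP_n^{\alpha-1}=\ell_n^\alpha d_n^{1-\alpha}\ge64\,\Psi(\ell_n).\tag{15}$$

Fix $n_0\ge1$ with $\sum_{n\ge n_0}(d_n+P_n)\le1/16$. From now on, all generations satisfy $n\ge n_0$.

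A *site* of generation $n$ is an odd multiple $\tau$ of $P_n$ in $[0,1]$. Its *cell* is $[\tau-P_n,\tau+P_n]$ and its *core* is $[\tau-\ell_n,\tau+\ell_n]$. The cells of each generation tile $[0,1]$. Discard a site if its core meets the core of a site of an earlier generation. The remaining sites, called *kept*, have pairwise disjoint cores.

Suppose that $\tau$, of generation $n$, is discarded because of $\tilde\tau$, of generation $m<n$. Since $\tilde\tau$ is an even multiple of $P_n$, we have $P_n\le|\tau-\tilde\tau|\le2\ell_m$. The cell of $\tau$ thus lies within $4\ell_m$ of $\tilde\tau$. There are $1/(2P_m)$ sites of generation $m$, so

$$\big|\text{union of the cells of discarded sites}\big|\le4\sum_md_m.\tag{16}$$

Let $G_n$ be the union of the intervals $[\tau,\tau+\ell_n)$ over the kept sites of generation $n$. Set

$$G:=\bigcup_nG_n,\qquad r:=\sum_nP_n^\alpha1_{G_n},\qquad\phi(s):=|G\cap(-\infty,s]|,$$

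$$h(x):=16\,|x_2-\phi(x_1+x_2)|-x_3-\max\big(0,\tfrac14-x_1-x_2\big).$$

Velocities will belong to the triangle $\Sigma:=\operatorname{co}\{e_1,e_2,e_3\}$. The reference is $\bar x(t):=(t-\phi(t),\phi(t),0)$. Its velocity $\bar w(t)$ is $e_2$ on $G$ and $e_1$ elsewhere. We have $h(\bar x(t))\le0$ and $h(\bar x(0))=-1/4$.

The function $h$ is Lipschitz and $h(x+\delta e_3)=h(x)-\delta$. Hence (A-1) holds with $\rho_\epsilon=\epsilon$. Likewise, (A-3)(b) holds as soon as the velocity $e_3$ is produced by bounded controls.

**Claim 5.** *For all small $\epsilon>0$, every curve with $x(0)=0$, $w:=x'\in\Sigma$ a.e. and $h(x(t))\le-\epsilon$ on $[0,1]$ satisfies*

$$\int_0^1(rw_1+w_3)\ge\Psi(\epsilon).\tag{17}$$

**Proof of Claim 5.** Take $\epsilon$ so small that $\Psi(\epsilon)\le\ell_{n_0}$. As $\int_0^1w_3=x_3(1)$, we may assume $x_3(1)\le\ell_{n_0}\le1/4$.

The functions $x_3$ and $s(t):=x_1(t)+x_2(t)=t-x_3(t)$ are nondecreasing. On $[1/2,1]$ we have $s\ge1/4$, so the constraint reads

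$$16\,|x_2(t)-\phi(s(t))|+\epsilon\le x_3(t).\tag{18}$$

In particular, the intervals

$$T_n:=\{t\in[1/2,1]\mid\ell_n/4<x_3(t)\le\ell_n\}$$

partition $[1/2,1]$, and $\ell_n\ge\epsilon$ whenever $T_n\ne\emptyset$.

Call a site of generation $n$ *useful* if it is kept and its cell is contained in $T_n$. A point of $T_n$ belongs to a useful cell unless it lies in a discarded cell or within $2P_n$ of an endpoint of $T_n$. By (16), the useful cells have total length at least

$$\tfrac12-4\sum_n(d_n+P_n)\ge\tfrac14 .$$

Let $\tau$ be useful, of generation $n$. Then $s(\tau)\in[\tau-\ell_n,\tau)$ and $s(\tau+\ell_n)\ge\tau$. Thus $s(\tau')=\tau$ for some $\tau'\in(\tau,\tau+\ell_n]$, and

$$\int_\tau^{\tau'}(w_1+w_2)=\tau-s(\tau)=x_3(\tau)>\ell_n/4.$$

The cores of kept sites being disjoint, $\phi$ is constant on $[\tau-\ell_n,\tau]$. Applying (18) at $\tau$ and at $\tau'$ therefore gives $\int_\tau^{\tau'}w_2\le\ell_n/8$. It follows that $\int_\tau^{\tau'}w_1\ge\ell_n/8$, and by (15),

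$$\int_\tau^{\tau'}rw_1\ge\tfrac18P_n^\alpha\ell_n\ge4\,\Psi(\ell_n)\cdot2P_n\ge4\,\Psi(\epsilon)\cdot2P_n.$$

The intervals $[\tau,\tau']$ are disjoint, and $2P_n$ is the length of the cell. Summing over the useful sites proves (17). $\square$

**Step 2: the dynamics.** In both cases below, $f$ does not depend on $x$, so (A-2) holds.

*Case 1: $\alpha=0$.* Take $U(t)=\mathbb R^3$, $R=\mathrm{Id}$, $\bar u=0$, and

$$f(t,x,u):=\operatorname{proj}_\Sigma(3\bar w(t)+u).$$

The control $3e_3-3\bar w(t)$ produces the velocity $e_3$, which gives (A-3). The choice $u_t=u_s+3(\bar w(s)-\bar w(t))$ gives (A-4) with $\gamma=0$ and $k_u=5$.

If $\|u\|\le1$ and $j\ne i$, then $\langle2e_i+u,e_j-e_i\rangle<0$, so $\operatorname{proj}_\Sigma(3e_i+u)=e_i$. Consequently $\bar u$ generates $\bar x$, $V(0)=0$, and $\|u(t)\|>1$ whenever the velocity $w(t)$ differs from $\bar w(t)$. The quantity $rw_1+w_3$ is at most $1$ and vanishes when $w=\bar w$. Hence $\|u\|^2\ge rw_1+w_3$, and Claim 5 gives $\Pi(\epsilon)\ge\Psi(\epsilon)$.

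*Case 2: $0<\alpha<1$.* With $\{\cdot\}$ denoting the fractional part, let

$$q_n(t):=P_n^\alpha\{t/P_n\},\qquad q:=\sum_nq_n.$$

Both $q_n$ and $q_n+P_n^\alpha1_{G_n}$ take values in $[0,2P_n^\alpha]$ and have slope $P_n^{\alpha-1}$ between jumps. All their jumps are downward, since the upward jump of $P_n^\alpha1_{G_n}$ at a site cancels that of $q_n$. Their increments from $s$ to $t>s$ are thus at most $\min(2P_n^\alpha,P_n^{\alpha-1}(t-s))$. Summing with $P_{n+1}\le P_n/2$, we find $L_\alpha>0$ such that

$$q(t)-q(s)\le L_\alpha(t-s)^\alpha,\qquad(q+r)(t)-(q+r)(s)\le L_\alpha(t-s)^\alpha.\tag{19}$$

Take $u=(w,\zeta)\in\mathbb R^3\times\mathbb R$, $f(t,x,u):=w$, $R:=\operatorname{diag}(0,0,0,1)$, and

$$U(t):=\{(w,\zeta)\mid w\in\Sigma,\ \zeta\ge Z(t,w)\},\qquad Z(t,w):=1+q(t)+r(t)w_1+w_3.$$

The bounded control $(e_3,2+q(t))$ gives (A-3). Since $q+rw_1=(1-w_1)q+w_1(q+r)$, (19) yields $Z(t,w)-Z(s,w)\le L_\alpha(t-s)^\alpha$. So (A-4) holds with $\gamma=0$ and $k_u=L_\alpha$, by mapping $u_s=(w,\zeta)$ to $u_t=(w,\max(\zeta,Z(t,w)))$.

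The control $\bar u:=(\bar w,1+q)$ is bounded, and it is admissible because $r\bar w_1=0$. For every $(w,\zeta)\in U(t)$,

$$\zeta^2-(1+q)^2\ge\zeta-(1+q)\ge rw_1+w_3\ge0.$$

Hence $\bar u$ is optimal, and Claim 5 again gives $\Pi(\epsilon)\ge\Psi(\epsilon)$. $\blacksquare$

## References

Aubin-Frankowski, P.-C. (2021). Linearly constrained linear quadratic regulator from the viewpoint of kernel methods. *SIAM J. Control Optim.*, 59, 2693–2716.

Aubin-Frankowski, P.-C. (2022). Stability of solutions for controlled nonlinear systems under perturbation of state constraints. arXiv:2206.09448.

Augier, N., Korda, M., and Rios-Zertuche, R. (2025). Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780.

Bettiol, P., Bressan, A., and Vinter, R. (2010). On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples. *SIAM J. Control Optim.*, 48, 4664–4679.

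Bettiol, P., Frankowska, H., and Vinter, R.B. (2012). $L^\infty$ estimates on trajectories confined to a closed subset. *J. Differential Equations*, 252, 1912–1933.

Bressan, A. and Facchi, G. (2011). Trajectories of differential inclusions with state constraints. *J. Differential Equations*, 250, 2267–2281.

Castaing, C. and Valadier, M. (1977). *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580, Springer.

Dorronsoro, J.R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95, 21–31.

Frankowska, H. and Mazzola, M. (2013). On relations of the adjoint state to the value function for optimal control problems with state constraints. *NoDEA*, 20, 361–383.

Frankowska, H. and Rampazzo, F. (2000). Filippov's and Filippov–Ważewski's theorems on closed domains. *J. Differential Equations*, 161, 449–478.

Jones, P.W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102, 1–15.

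Soner, H.M. (1986). Optimal control with state-space constraint I. *SIAM J. Control Optim.*, 24, 552–561.
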